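\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{The Exact Large Deviations of Softmax Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the failure probability of entropy-regularized softmax policy gradient with step sizes of order $1/t$ decays when no exceptional event is discarded. For every finite Markov decision process with an exploratory initial distribution, every initial parameter and all sub-Gaussian gradient noise, the policies satisfy a large deviation upper bound at speed $(\log\log t)^2$. For Gaussian noise we prove the matching lower bound, and hence a full large deviation principle. The rate function takes finitely many values. In particular, the exponential bound of Jongeneel, Kuhn and Li cannot hold unconditionally. Exponential decay does hold on the event that all action probabilities stay above a floor $p$, and we show that its rate is of the form $\exp(-\Theta(1/(p\log(1/p))))$ for Gaussian noise.
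\end{abstract}

\section{Introduction and related work.}

A reinforcement learning (RL) algorithm is often run only once, so one wants to know the probability that it still returns a poor policy after $t$ iterations. For softmax policy gradient with entropy regularization, \citet[Thm.~5]{jkl} state a large deviation upper bound at speed $t$. Their result needs a warm start, a large step-size constant and a regularity condition on the noise, and it comes without a lower bound. Moreover, it is asserted only with probability $1-\epsilon/6$, on the event that a Polyak-\L{}ojasiewicz (PL) constant stays bounded away from zero. They leave the removal of this qualification to future work. We remove it and obtain the exact answer, which has a different speed. Two lines of research are relevant: (i) \textit{large deviations of stochastic approximation}; and (ii) \textit{plateaus of the softmax parametrization}.

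(i)~For stochastic gradient descent (SGD) with steps of order $1/t$, \citet{bajovic} prove an upper bound for strongly convex objectives and a full principle for quadratic ones. \citet{hult} prove a full principle for general stochastic approximations that are restarted at a late iteration and observed over a bounded window of continuous time. \citet{azizian} treat small constant steps. For non-convex objectives, \citet{armacki} bound the tail of the smallest gradient norm at speed $t/\log t$. These results do not give the failure probability studied here, which is decided by the first iterations and by regions where the gradient is small. The observation that a weak drift at infinity can spoil exponential decay goes back, in dimension one, to \citet{komlos}.

(ii)~With exact gradients, the regularized method converges linearly \citep{mei-global}, and \citet{ding} give high-probability guarantees for a stochastic version with two phases. It is known that softmax dynamics are slow near the boundary of the policy space \citep{mei-escape,li} and that noise can drive policy optimization methods there \citep{mei-stoch}. We compute the probability that the iterates are held up near a given face of that boundary, and we identify where they can be afterwards.

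We use the following terminology \citep{dz}. Random variables $(X_t)_t$ satisfy a \textit{large deviation principle} (LDP) with \textit{speed} $a_t\to\infty$ and lower semicontinuous \textit{rate function} $I$ if, for every Borel set $\Theta$ with interior $\mathring\Theta$ and closure $\overline\Theta$,
\begin{equation*}
-\inf_{\mathring\Theta}I\le\liminf_{t\to\infty}\frac{\log\mb P(X_t\in\Theta)}{a_t}\le\limsup_{t\to\infty}\frac{\log\mb P(X_t\in\Theta)}{a_t}\le-\inf_{\overline\Theta}I .
\end{equation*}
The speed in our problem has a simple origin. In $t$ iterations the algorithm follows the gradient flow for a time of order $\log t$. An action whose logit lags by $y$ needs a time of about $e^y$ to recover. Early noise therefore only has to create a lag of $\log\log t$.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*)]
\item We prove an unconditional LDP upper bound for the policies at speed $(\log\log t)^2$, uniformly over all later iterations, and the matching lower bound for Gaussian noise (Theorem~\ref{thm:main}). We need no warm start, no condition on the step-size constant, and no Markov or regularity assumption on the noise.
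\item On the event that the action probabilities stay above a floor, we prove exponential decay under the same weak assumptions. Two-sided bounds show how the rate collapses as the floor is lowered (Theorem~\ref{thm:floor}).
\item For the suboptimality gap, the rate function is a constant times a number of states (Corollary~\ref{cor:value}). We also find the exact exponents for correlated Gaussian noise and for a bounded noise (Proposition~\ref{prop:other}).
\end{enumerate}
Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:prelim} analyzes the gradient flow over long times and compares the iterates with it. Section~\ref{sec:ld} proves the main results, and Section~\ref{sec:ram} draws consequences.

\section{Problem statement.}\label{sec:problem}

\paragraph{Markov decision process (MDP).}
Let $(\mc S,\mc A,P,c,\gamma,\rho)$ be an MDP with $S$ states, $A\ge2$ actions, transition kernel $P$, real costs $c$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. Let $\Pi$ be the compact set of stationary policies. Interiors of subsets of $\Pi$ are relative to $\Pi$.

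\paragraph{Entropy-regularized RL.}
For $\tau>0$ we minimize $F(\pi)=\sum_s\rho(s)V^\pi(s)$, where\footnote{\citet{jkl} print the regularizer with the opposite sign. Since costs are minimized, the sign used here is the one for which the results they quote from \citet{nachum} and \citet{mei-global} hold.}
\[
V^\pi(s)=\mb E_\pi\Big[\sum_{k\ge0}\gamma^k\big(c(s_k,a_k)+\tau\log\pi(a_k|s_k)\big)\,\Big|\,s_0=s\Big].
\]
Put $w_\pi(s)=\sum_{k\ge0}\gamma^k\mb P_\pi(s_k=s)$ with $s_0\sim\rho$, and $q_\pi(s,a)=c(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s')-V^\pi(s)$. With $0\log0=0$, the functions $F$ and $q_\pi$ are continuous on $\Pi$. The function $\pi\mapsto w_\pi$ is smooth on a neighborhood of $\Pi$, and $\rho\le w_\pi\le1/(1-\gamma)$. Telescoping $V^\pi$ along trajectories of $\pi'$ gives the performance difference identity
\begin{equation}\label{eq:pd}
F(\pi')-F(\pi)=\sum_{s,a}w_{\pi'}(s)\pi'(a|s)\big(q_\pi(s,a)+\tau\log\pi'(a|s)\big).
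\end{equation}

\paragraph{Softmax policy gradient.}
Let $\pi_\theta(a|s)=e^{\theta(s,a)}/\sum_be^{\theta(s,b)}$, $f(\theta)=F(\pi_\theta)$ and $g=\nabla f$. The policy gradient formula \citep{mei-global} reads
\begin{equation}\label{eq:grad}
g(\theta)=G(\pi_\theta),\qquad G(\pi)_{sa}=w_\pi(s)\pi(a|s)\big(q_\pi(s,a)+\tau\log\pi(a|s)\big).
\end{equation}
Since $G$ is continuous on $\Pi$, both $f$ and $g$ are bounded. We study $\pi_t:=\pi_{\theta_t}$, where
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\eta_t\big(g(\theta_t)-Z_t\big).
\end{equation}

\begin{assumption}[Exploration and step sizes]\label{ass:init}
We have $\min_s\rho(s)>0$. The point $\theta_1$ and the steps $\eta_t>0$ are deterministic, and $\eta_t=\eta/(t+t_0+1)$ for all large $t$, where $\eta>0$ and $t_0\ge0$ are arbitrary.
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{ass:noise}
Let $\mc F_t$ be generated by $Z_1,\dots,Z_{t-1}$. There are deterministic $\sigma_t\in(0,\sigma]$ with $\log\mb E[e^{\langle\lambda,Z_t\rangle}\mid\mc F_t]\le\frac12\sigma_t^2\|\lambda\|^2$ for all $\lambda$ and $t$.
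\end{assumption}

Both assumptions are in force throughout. The second implies $\mb E[Z_t\mid\mc F_t]=0$. We speak of the \textit{Gaussian case} when the $Z_t$ are independent with law $\mc N(0,\sigma_t^2\mathrm{Id})$. For constant $\sigma_t$, this noise satisfies all noise assumptions of \citet{jkl}. We write
\[
T_t=\sum_{k<t}\eta_k=\eta\log t+O(1),\qquad \ell=\ell_t=\log\log t,\qquad v=\sum_{k\ge1}\eta_k^2\sigma_k^2 .
\]
The gradient lies in $H=\{\theta:\sum_a\theta(s,a)=0\ \forall s\}$. Projecting $\theta_t$ and $Z_t$ orthogonally onto $H$ preserves $\pi_t$, \eqref{eq:sgd} and Assumption~\ref{ass:noise}, so we work in $H$ from now on. There, softmax is a Lipschitz homeomorphism onto the strictly positive policies. Norms are Euclidean or operator norms. The letter $C$ denotes large constants that may change from line to line. Unless stated otherwise, they depend neither on time nor on the starting point of an orbit.

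\paragraph{Faces.}
A \textit{face} is a family $B=(B_s)_s$ of nonempty subsets of $\mc A$. It is \textit{full} if $B_s=\mc A$ for all $s$, and \textit{proper} otherwise. Let $\Pi_B$ be the set of policies supported in $B$. The soft Bellman operator $V\mapsto-\tau\log\sum_{a\in B_s}e^{-(c+\gamma PV)(s,a)/\tau}$ is a $\gamma$-contraction. Its fixed point yields a policy $\pi^B$ with support exactly $B$ and with $q_{\pi^B}+\tau\log\pi^B=0$ on $B$ \citep{nachum}. For the full face we write $\pi^\star=\pi_{\theta^\star}$, and we put $\Delta_B=F(\pi^B)-F(\pi^\star)$.

Let $J(\pi)$ be the positive semidefinite block-diagonal matrix with blocks $\tau w_\pi(s)(\operatorname{diag}\pi_s-\pi_s\pi_s^\top)$, where $\pi_s=\pi(\cdot|s)$. The Hessian estimate below is in the spirit of the decomposition of \citet{furmston} and the non-uniform smoothness of \citet{mei-nonuniform}.

\begin{lemma}[Critical points and curvature]\label{lem:hess}
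The policy $\pi^B$ is the unique minimizer of $F$ on $\Pi_B$, and the zeros of $G$ are exactly the policies $\pi^B$. Moreover, $\|\nabla^2f(\theta)-J(\pi_\theta)\|\le C\|g(\theta)\|$ for all $\theta$. In particular, $g$ is Lipschitz.
\end{lemma}
\begin{proof}
Clearly $G(\pi^B)=0$. If $G(\pi)=0$ and $\pi$ has support $B$, then \eqref{eq:pd} gives $F(\pi')-F(\pi)=\tau\sum_sw_{\pi'}(s)\mathrm{KL}(\pi'_s\|\pi_s)$ for $\pi'\in\Pi_B$. This proves the first two claims. For the Hessian, put $m_{sa}(\theta)=w_{\pi_\theta}(s)\pi_\theta(a|s)$ and rewrite \eqref{eq:pd} as
\[
f(\theta')-f(\theta)=\sum_{s,a}\frac{m_{sa}(\theta')}{m_{sa}(\theta)}\,g_{sa}(\theta)+\tau\sum_sw_{\pi_{\theta'}}(s)\,\mathrm{KL}\big(\pi_{\theta'}(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big).
\]
Differentiate twice in $\theta'$ at $\theta'=\theta$. The second term contributes $J(\pi_\theta)$. The first contributes $\sum_{s,a}g_{sa}\nabla^2m_{sa}/m_{sa}$. These ratios are bounded, because $\log m_{sa}$ has bounded first and second derivatives.
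\end{proof}

\section{Preliminaries.}\label{sec:prelim}

Let $(\phi_u)_{u\in\mb R}$ be the flow of $\dot\theta=-g(\theta)$ on $H$. We first introduce coordinates adapted to a face $B$. Let $E_B$ be the space of vectors in $H$ supported in $B$, and let $Q_B$ be the orthogonal projection onto $E_B$. Define
\begin{gather*}
x_B(\theta)=Q_B(\theta-\log\pi^B),\qquad y_{sa}(\theta)=\frac1{|B_s|}\sum_{b\in B_s}\theta(s,b)-\theta(s,a)\quad(a\notin B_s),\\
D_B(\theta)=\min_{s,\;a\notin B_s}y_{sa}(\theta).
\end{gather*}
Here $\log\pi^B$ is set to zero outside $B$, and $D_B=+\infty$ for the full face. The \textit{lags} $y_{sa}$ are linear, are $2$-Lipschitz and vanish on $E_B$. Together with $Q_B\theta$ they determine $\theta\in H$. Along a sequence of parameters,
\begin{equation}\label{eq:conv}
\pi_\theta\to\pi^B\quad\Longleftrightarrow\quad x_B(\theta)\to0\ \text{ and }\ D_B(\theta)\to\infty .
\end{equation}
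Next, define
\[
\xi_B(s,a)=\mathbf 1_{\{a\in B_s\}}-\frac{|B_s|}A,\qquad \kappa_B=\|\xi_B\|^2=\sum_s\frac{|B_s|(A-|B_s|)}A .
\]
Then $Q_B\xi_B=0$ and all lags of $\xi_B$ equal one. For proper $B$ and $\theta\in H$,
\begin{equation}\label{eq:cs}
\sqrt{\kappa_B}\,\|\theta\|\ge\langle\xi_B,\theta\rangle=\sum_s\frac{|B_s|}A\sum_{a\notin B_s}y_{sa}(\theta)\ge\kappa_BD_B(\theta).
\end{equation}

The range of $J(\pi^B)$ is $E_B$. Let $\alpha>0$ be the smallest positive eigenvalue among all these matrices, and let $\psi(y)=e^y/y$. We fix a small $r>0$ and then a large $R\ge2$ so that the closed convex sets $N_B=\{\|x_B\|\le r,\ D_B\ge R\}$ have the following properties.
\begin{enumerate}[label=(N\arabic*)]
\item Their images in $\Pi$ have pairwise disjoint closures, and $\|\nabla^2f-J(\pi^B)\|\le\alpha/2$ on $N_B$.
\item We have $\langle x_B,g\rangle>0$ at all points of $N_B$ with $\|x_B\|=r$.
\item Let $a\notin B_s$. Then $0<-g_{sa}\le C/\psi(y_{sa})$ on $\{D_B\ge R\}$, and $-g_{sa}\ge1/(C\psi(y_{sa}))$ on $N_B$.
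\end{enumerate}
Property (N1) follows from \eqref{eq:conv} and Lemma~\ref{lem:hess}. For (N2), let $x=x_B(\theta)$ have norm $r$. By (N1), $\langle x,g(\theta)-g(\theta-x)\rangle\ge\alpha r^2/2$, while $g(\theta-x)\to0$ uniformly as $R\to\infty$ by \eqref{eq:conv}. For (N3), note that by \eqref{eq:grad}, $-g_{sa}$ is comparable to $\pi_\theta(a|s)\log(1/\pi_\theta(a|s))$ when $\pi_\theta(a|s)$ is small, and that
\begin{equation}\label{eq:piy}
\pi_\theta(a|s)\le e^{-y_{sa}}\ \text{ on }H,\qquad \pi_\theta(a|s)\ge e^{-y_{sa}}/C\ \text{ on }N_B .
\end{equation}
Since $g\in H$, on $\{D_B\ge R\}$ the flow satisfies
\begin{equation}\label{eq:ydot}
-\dot y_{sa}=y_{sa}(g)=|g_{sa}|+\frac1{|B_s|}\sum_{b\notin B_s}|g_{sb}|>0 .
\end{equation}
Thus a backward orbit never leaves $\{D_B\ge R\}$, and all lags increase along it.

Gr\"onwall's inequality only bounds the Lipschitz constant of $\phi_T$ by $e^{CT}$. Our analysis rests on the fact that this constant is polynomial in $T$.

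\begin{lemma}[Polynomial sensitivity]\label{lem:lip}
Let $\theta\in H$ and $T\ge0$.
\begin{enumerate}[label=(\roman*)]
\item Up to a set of measure at most $C$, the interval $[0,T]$ is a union of at most $C$ intervals, on each of which $\phi_u(\theta)$ stays in a single $N_B$.
\item We have $\int_0^T\|g(\phi_u(\theta))\|\,\mathrm du\le C\log(2+T)$.
\item There is a constant $K$ such that $\phi_T$ is $(2+T)^K$-Lipschitz on $H$ for all $T\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $N_B'=\{\|x_B\|\le r/2,\ D_B\ge R+1\}$. By compactness of $\Pi$, Lemma~\ref{lem:hess} and \eqref{eq:conv}, we have $\|g\|\ge1/C$ outside $\bigcup_BN_B'$. As $\int_0^T\|g\|^2\le\sup f-\inf f$, the orbit spends time at most $C$ there. Consider the maximal subintervals of $[0,T]$ on which the orbit stays in some $N_B$, and keep those on which it meets $N'_B$. Each of them, except possibly the last, ends on the boundary of $N_B$. Since $g$ is bounded, it includes a time of at least $1/C$ spent in $N_B\setminus N'_B$. Hence at most $C$ intervals are kept.

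(ii) By (i), it suffices to integrate over one interval spent in $N_B$. Let $a\notin B_s$. While $y_{sa}\ge2\log(2+T)$, property (N3) gives $|g_{sa}|\le C/(2+T)$. At the other times we use $|g_{sa}|\le-\dot y_{sa}$ and the fact that $y_{sa}$ is positive and decreasing. Together these give $\int|g_{sa}|\le C\log(2+T)$. Put $h=Q_Bg$. The vector $g-h$ depends linearly on the entries of $g$ outside $B$, so $\int\|g-h\|\le C\log(2+T)$. Moreover, $\dot h=-Q_B\nabla^2f\,g$, and (N1) yields, almost everywhere,
\[
\frac{\mathrm d}{\mathrm du}\|h\|\le-\alpha\|h\|+\frac\alpha2\|g\|\le-\frac\alpha2\|h\|+\frac\alpha2\|g-h\| .
\]
Integrating gives $\int\|h\|\le C+\int\|g-h\|$.

(iii) Lemma~\ref{lem:hess} implies $\nabla^2f\succeq-C\|g\|\,\mathrm{Id}$. The variational equation therefore bounds the norm of the Jacobian of $\phi_T$ by $\exp(C\int_0^T\|g\|)$. Now apply (ii).
\end{proof}

The \textit{unstable set} of a face is
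\[
W_B=\{\theta\in H:\ \pi_{\phi_{-u}(\theta)}\to\pi^B\text{ as }u\to\infty\}.
\]
It is invariant under the flow. The critical points of proper faces lie at infinity in $H$, so we construct $W_B$ directly, using the retraction principle of \citet{wazewski} and a standard cone estimate.

\begin{lemma}[Unstable sets]\label{lem:unstable}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The sets $W_B$ partition $H$, and $W_B=\{\theta^\star\}$ for the full face.
\item For each $z\in N_B$, exactly one point $z'\in z+E_B$ has its whole backward orbit in $N_B$, and $z'\in W_B$. If $\phi_{-u}(z)\in N_B$ for $0\le u\le U$, then $\|z-z'\|\le2re^{-\alpha U/2}$.
\item If $\theta\in W_B$ and $a\notin B_s$, then $u/C\le\psi(y_{sa}(\phi_{-u}(\theta)))\le Cu$ for large $u$, with $C$ depending on $\theta$. For every $\theta\in W_B$ we have $\phi_{-u}(\theta)/\log u\to\xi_B$.
\end{enumerate}
\end{lemma}
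\begin{proof}
(i) The function $u\mapsto\|g(\phi_{-u}(\theta))\|^2$ is integrable and Lipschitz, so it tends to zero. The limit set of the policies is thus a connected subset of the finite zero set of $G$, hence a single point. The second claim holds because $f$ does not decrease along backward orbits.

(ii) By \eqref{eq:ydot}, a backward orbit can leave $N_B$ only through $\{\|x_B\|=r\}$. If $E_B=\{0\}$, take $z'=z$. Otherwise, $x_B$ identifies $N_B\cap(z+E_B)$ with the closed ball of radius $r$ in $E_B$. Suppose that every backward orbit starting in this ball reaches $\{\|x_B\|=r\}$. By (N2) the crossing is transversal, so the first hitting time is continuous. The value of $x_B$ at that time then defines a retraction of the ball onto its boundary, which is impossible. Hence $z'$ exists, and $z'\in W_B$ by (i) and (N1).

Let $d(u)=\phi_{-u}(z)-\phi_{-u}(z')$. As $N_B$ is convex, (N1) gives $\|\dot d-J(\pi^B)d\|\le\frac\alpha2\|d\|$ on $[0,U]$. So $h=\|Q_Bd\|^2-\|d-Q_Bd\|^2$ satisfies
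\[
\dot h\ge2\alpha\|Q_Bd\|^2-\alpha\|d\|^2=\alpha h .
\]
Since $h(0)=\|z-z'\|^2$ and $h(U)\le4r^2$, the estimate follows. Letting $U\to\infty$ gives uniqueness.

(iii) The backward orbit eventually stays in $N_B$. For $a,b\notin B_s$, the derivative of $y_{sa}-y_{sb}$ along it is $|g_{sa}|-|g_{sb}|$. By (N3) this is negative once $y_{sa}-y_{sb}$ exceeds a constant. Hence the lags of one state stay within a bounded distance of each other. By \eqref{eq:ydot} and (N3), the backward derivative of $y_{sa}$ is then comparable to $1/\psi(y_{sa})$. As $\psi/2\le\psi'\le\psi$ on $[2,\infty)$, the backward derivative of $\psi(y_{sa})$ lies in $[1/C,C]$. This proves the first claim. It follows that $y_{sa}/\log u\to1$. Since $Q_B\phi_{-u}(\theta)$ stays bounded, the second claim follows.
\end{proof}

\begin{lemma}[Long orbits]\label{lem:long}
There is a constant $C_0$ such that for all $T\ge C_0$ and $\theta\in H$, some face $B$ satisfies $\dist(\phi_T(\theta),W_B)\le C_0e^{-T/C_0}$ and, if $B$ is proper,
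\[
D_B(\theta)\ge R\quad\text{and}\quad\psi(D_B(\theta))\ge T/C_0 .
\]
In particular, $D_B(\theta)\ge\log(T/C_0)$, and every forward orbit converges to $\theta^\star$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lip}(i), the orbit stays in some $N_B$ during an interval $[u_1,u_2]\subseteq[0,T]$ of length $U\ge T/C$. By Lemma~\ref{lem:unstable}(ii), $\phi_{u_2}(\theta)$ is within $2re^{-\alpha U/2}$ of $W_B$. Invariance and Lemma~\ref{lem:lip}(iii) give $\dist(\phi_T(\theta),W_B)\le2r(2+T)^Ke^{-\alpha U/2}$.

Let $B$ be proper. On $[u_1,u_2]$, each $\psi(y_{sa})$ decreases at rate at least $1/C$, by (N3) and \eqref{eq:ydot}. So $\psi(D_B(\phi_{u_1}(\theta)))\ge U/C$, and $D_B(\theta)\ge D_B(\phi_{u_1}(\theta))\ge R$ by \eqref{eq:ydot}. Finally, for fixed $\theta$ and large $T$ this forces $B$ to be full, which gives the convergence.
\end{proof}

We now compare the iterates with the flow, as in the ODE method \citep{benaim,thoppe}. Let $M_k=\sum_{j\ge k}\eta_jZ_j$. This series converges almost surely. By Assumption~\ref{ass:noise} and Fatou's lemma,
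\begin{equation}\label{eq:tail}
\mb E\,e^{\langle\lambda,M_1\rangle}\le e^{v\|\lambda\|^2/2},\qquad \mb P(\|M_k\|\ge u\mid\mc F_k)\le Ce^{-ku^2/C}\quad(u\ge0).
\end{equation}
Fix $\beta\in(0,1/2)$, on which constants may depend, and let $\mc E_n=\{\|M_k\|\le k^{-\beta}\ \forall k\ge n\}$. These events increase with $n$, and a union bound gives
\begin{equation}\label{eq:quiet}
\mb P(\mc E_n^c\mid\mc F_n)\le C\exp(-n^{1-2\beta}/C).
\end{equation}

\begin{lemma}[Pathwise comparison]\label{lem:compare}
For $n\le t$, let $\varepsilon_{n,t}=\|M_n\|+\|M_t\|+\sum_{k=n}^{t-1}\eta_k(\eta_k+\|M_k\|)$. For every value of $\theta_n$,
\begin{align}
\|\theta_t-\phi_{T_t-T_n}(\theta_n)\|&\le C(2+T_t-T_n)^K\varepsilon_{n,t},\label{eq:shadow}\\
f(\theta_t)+\sum_{k=n}^{t-1}\eta_k\|g(\theta_k)\|^2&\le f(\theta_n)+C\varepsilon_{n,t}.\label{eq:energy}
\end{align}
On $\mc E_n$ we have $\varepsilon_{n,t}\le Cn^{-\beta}$ and $\|\theta_t-\theta_n\|\le C\sqrt{1+T_t}$.
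\end{lemma}
\begin{proof}
The points $z_k=\theta_k+M_k$ satisfy $z_{k+1}=z_k-\eta_kg(\theta_k)$. Since $g$ is bounded and Lipschitz,
\begin{align*}
\|z_{k+1}-\phi_{\eta_k}(z_k)\|&\le C\eta_k(\eta_k+\|M_k\|),\\
f(z_{k+1})-f(z_k)+\eta_k\|g(\theta_k)\|^2&\le C\eta_k(\eta_k+\|M_k\|).
\end{align*}
Telescoping $\phi_{T_t-T_k}(z_k)$ over $k$ with Lemma~\ref{lem:lip}(iii) gives \eqref{eq:shadow}. Summing the second inequality gives \eqref{eq:energy}. The bound on $\varepsilon_{n,t}$ follows from $\eta_k\le C/k$. On $\mc E_n$, inequality \eqref{eq:energy} then yields $\sum_k\eta_k\|g(\theta_k)\|^2\le C$, so $\|z_t-z_n\|\le C\sqrt{T_t}$ by Cauchy--Schwarz.
\end{proof}

\section{Large deviations.}\label{sec:ld}

The next theorem reduces the behavior at iteration $t$ to the lags created by the early noise. It holds for every noise law allowed by Assumption~\ref{ass:noise}. Put
\[
n_t=\lceil e^{\sqrt\ell}\rceil,\qquad m=m_t=\lceil(\log t)^{(K+1)/\beta}\rceil .
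\]
For large $t$ we have $n_t\le m\le t$, $T_{n_t}\le C\sqrt\ell$ and $T_m\le C\ell$. By \eqref{eq:quiet},
\begin{equation}\label{eq:negl}
\ell^{-2}\log\mb P(\mc E_{n_t}^c)\to-\infty .
\end{equation}

\begin{theorem}[Reduction to the early noise]\label{thm:reduce}
There is a constant $C$ such that, for all large $t$ and all $n\le m$, the following statements hold on $\mc E_n$.
\begin{enumerate}[label=(\alph*)]
\item Some face $B$ satisfies $\dist(\theta_t,W_B)\le C/\log t$ and $D_B(\theta_n)\ge\ell-C\sqrt\ell$.
\item Every face $B$ with $D_B(\theta_n)\ge\ell+C\sqrt\ell$ satisfies $D_B(\theta_t)\ge\ell$.
\end{enumerate}
For $n=n_t$, both statements also hold with $M_1$ in place of $\theta_n$.
\end{theorem}
\begin{proof}
Let $T=T_t-T_m=(\eta+o(1))e^\ell$. Since $\mc E_n\subseteq\mc E_m$, Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:two}
\|\theta_m-\theta_n\|\le C\sqrt\ell,\qquad\|\theta_t-\phi_T(\theta_m)\|\le C(\log t)^Km^{-\beta}\le C/\log t .
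\end{equation}
Applying Lemma~\ref{lem:long} to $\theta_m$ proves (a).

In (b) we may assume that $B$ is proper and, by \eqref{eq:two}, that $D_B(\theta_m)\ge\ell+2\sqrt\ell$. As long as $D_B\ge\ell+\sqrt\ell$ along the flow, each lag decreases at rate at most $C/\psi(\ell+\sqrt\ell)$, by (N3) and \eqref{eq:ydot}. Over time $T$ this amounts to at most $C\ell e^{-\sqrt\ell}=o(1)$. Hence $D_B(\phi_T(\theta_m))\ge\ell+\sqrt\ell$, and \eqref{eq:two} gives (b).

Finally, $\theta_n=\theta_1+M_1-M_n-\sum_{k<n}\eta_kg(\theta_k)$. For $n=n_t$ this gives $\|\theta_n-M_1\|\le C\sqrt\ell$ on $\mc E_n$.
\end{proof}

Let $\mc K_B$ be the closure of $\{\pi_\theta:\theta\in W_B\}$ in $\Pi$. Our rate function is
\begin{equation}\label{eq:rate}
I(\pi)=\frac1{2v}\min\{\kappa_B:\ \pi\in\mc K_B\}.
\end{equation}
By Lemma~\ref{lem:unstable}(i), the finitely many compact sets $\mc K_B$ cover $\Pi$. So $I$ is finite, takes finitely many values, has compact sublevel sets and vanishes only at $\pi^\star$.

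\begin{theorem}[Unconditional LDP]\label{thm:main}
Suppose that Assumptions~\ref{ass:init} and~\ref{ass:noise} hold. For every Borel set $\Theta\subseteq\Pi$,
\begin{equation}\label{eq:upper}
\limsup_{t\to\infty}\frac{\log\mb P(\pi_k\in\Theta\text{ for some }k\ge t)}{(\log\log t)^2}\le-\inf_{\overline\Theta}I .
\end{equation}
In the Gaussian case we also have
\begin{equation}\label{eq:lower}
\liminf_{t\to\infty}\frac{\log\mb P(\pi_t\in\Theta)}{(\log\log t)^2}\ge-\inf_{\mathring\Theta}I ,
\end{equation}
so that $(\pi_t)_t$ satisfies the LDP with speed $(\log\log t)^2$ and rate function $I$.
\end{theorem}
\begin{proof}
Step 1 proves \eqref{eq:upper}. For \eqref{eq:lower}, Step 2 bounds the density of an early iterate from below, Step 3 finds a ball of early iterates that lead to $\Theta$, and Step 4 integrates over this ball.

\textit{Step 1, upper bound.} We may assume $\pi^\star\notin\overline\Theta$. Let $\mc B$ be the set of faces with $\mc K_B\cap\overline\Theta\ne\emptyset$. They are all proper, and $\inf_{\overline\Theta}I=\min_{B\in\mc B}\kappa_B/(2v)$. The remaining sets $\mc K_B$ have positive distance from $\overline\Theta$. Let $t$ be large, and suppose that $\mc E_{n_t}$ occurs and that $\pi_k\in\Theta$ for some $k\ge t$. Then $\mc E_{n_k}$ occurs, and Theorem~\ref{thm:reduce}(a) at time $k$ gives a face $B\in\mc B$ with
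\[
D_B(M_1)\ge\ell_k-C\sqrt{\ell_k}\ge\ell_t-C\sqrt{\ell_t}.
\]
By \eqref{eq:cs}, this implies $\langle\xi_B,M_1\rangle\ge\kappa_B(\ell_t-C\sqrt{\ell_t})$. Chernoff's bound and \eqref{eq:tail} yield
\[
\mb P(\pi_k\in\Theta\text{ for some }k\ge t)\le\mb P(\mc E_{n_t}^c)+\sum_{B\in\mc B}\exp\Big(-\frac{\kappa_B(\ell_t-C\sqrt{\ell_t})^2}{2v}\Big).
\]
Together with \eqref{eq:negl}, this proves \eqref{eq:upper}.

\textit{Step 2, density.} Consider the Gaussian case. Fix $n\ge3$ with $\mb P(\mc E_n)\ge1/2$, and let $v_n=\sum_{k\le n-2}\eta_k^2\sigma_k^2$. Write $\theta_n=Y+\eta_{n-1}Z_{n-1}$. The vector $Y$ is independent of $Z_{n-1}$ and lies within a deterministic distance of $X=\sum_{k\le n-2}\eta_kZ_k\sim\mc N(0,v_n\mathrm{Id})$. Hence $\theta_n$ has a density on $H$ whose value at $z$ is at least
\begin{equation}\label{eq:density}
c_n\,\mb P(\|X-z\|\le1)\ge c_n'\exp\big(-(\|z\|+1)^2/(2v_n)\big),
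\end{equation}
where $c_n,c'_n>0$ do not depend on $z$.

\textit{Step 3, a ball that leads to $\Theta$.} Let $\pi\in\mathring\Theta$, and let $B$ attain the minimum in \eqref{eq:rate}. Choose $\theta\in W_B$ with $\pi_\theta\in\mathring\Theta$. Put $T=T_t-T_m$ and $z^*=\phi_{-T}(\theta)$. By Lemma~\ref{lem:unstable}(iii), $z^*=\ell\xi_B+o(\ell)$.

Fix a realization of $(Z_k)_{k\ge n}$ in $\mc E_n$, and let $\Phi:H\to H$ be the resulting map $\theta_n\mapsto\theta_m$. Its Lipschitz constant is at most $\prod_{k<m}(1+C\eta_k)\le e^{C\ell}$. By Lemma~\ref{lem:compare}, $\|\Phi(z)-z\|\le C\sqrt\ell$ for all $z$. Brouwer's theorem, applied to $z\mapsto z^*+z-\Phi(z)$, gives a point $z_0$ with $\Phi(z_0)=z^*$ and $\|z_0-z^*\|\le C\sqrt\ell$.

For a large constant $C_1$, the map $\Phi$ sends the ball of radius $e^{-C_1\ell}$ around $z_0$ to within $(\log t)^{-K-1}$ of $z^*$. If $\theta_n$ lies in this ball, then Lemma~\ref{lem:lip}(iii) and \eqref{eq:two} give $\|\theta_t-\theta\|\le C/\log t$. So $\pi_t\in\Theta$ for large $t$. All these estimates are uniform over the realization.

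\textit{Step 4, integration.} The iterate $\theta_n$ is independent of $(Z_k)_{k\ge n}$. The ball from Step 3 has volume at least $e^{-C\ell}$, and its points have norm $(\sqrt{\kappa_B}+o(1))\ell$. By \eqref{eq:density} and Fubini's theorem,
\[
\mb P(\pi_t\in\Theta)\ge\tfrac12c'_n\,e^{-C\ell}\exp\big(-(\kappa_B+o(1))\ell^2/(2v_n)\big).
\]
Let $t\to\infty$ and then $n\to\infty$, and optimize over $\pi\in\mathring\Theta$.
\end{proof}

Thus neither the speed nor the rate function in \eqref{eq:upper} can be improved under Assumption~\ref{ass:noise}, for any MDP and any choice of $\theta_1$, $\eta$ and $t_0$.

We can now compare with \citet{jkl}. Their PL constant $\mu(\theta)$ is a fixed multiple of $\min_{s,a}\pi_\theta(a|s)^2$, and their Theorem~4, from which their Theorem~5 is deduced, conditions on $\inf_t\mu(\theta_t)>0$. By \eqref{eq:upper}, $\pi_t\to\pi^\star$ almost surely, so this event has probability one. By \eqref{eq:lower}, in the Gaussian case $t^{-1}\log\mb P(\pi_t\in\Theta)\to0$ for \textit{every} set $\Theta$ with nonempty interior. Exponential decay conditionally on $\inf_t\mu(\theta_t)>0$ is therefore false.

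Their step-size rule suggests a different reading, in which $\mu(\theta_t)$ stays above a deterministic number. This amounts to restricting to
\[
\mc G_p=\{\pi_k(a|s)\ge p\ \text{ for all }k,s,a\},
\]
an event whose probability tends to one as $p\to0$. On $\mc G_p$, exponential decay holds for every $\eta>0$, but its rate is exponentially small in $U_p:=1/(p\log(1/p))$.

\begin{theorem}[Exponential decay above a floor]\label{thm:floor}
Let $\Theta\subseteq\Pi$ be a Borel set with $\pi^\star\notin\overline\Theta$. There is a constant $C$, depending on $\Theta$, such that for all small $p>0$,
\[
\limsup_{t\to\infty}\frac1t\log\mb P(\pi_t\in\Theta,\ \mc G_p)\le-e^{-CU_p}.
\]
In the Gaussian case with $\sigma_t=\sigma$, if $\mathring\Theta\neq\emptyset$, then also
\[
\liminf_{t\to\infty}\frac1t\log\mb P(\pi_t\in\Theta,\ \mc G_p)\ge-e^{-U_p/C}.
\]
\end{theorem}
\begin{proof}
\textit{Step 1, upper bound.} For large $t$, choose $n$ such that $T=T_t-T_n\in[2C_0U_p,2C_0U_p+1]$. Then $n=(1+o(1))te^{-T/\eta}$. On $\mc G_p$, \eqref{eq:piy} gives $D_B(\theta_n)\le\log(1/p)$ for every proper $B$. Since $\psi(\log(1/p))=U_p$, the face in Lemma~\ref{lem:long} must be full. So $\|\phi_T(\theta_n)-\theta^\star\|\le C_0e^{-T/C_0}$. For small $p$ and large $t$, inequality \eqref{eq:shadow} now shows that $\pi_t\in\Theta$ requires $\max_{n\le k\le t}\|M_k\|\ge(2+T)^{-K-1}/C$. By \eqref{eq:tail}, this has probability at most $Ct\exp(-n(2+T)^{-2K-2}/C)$, which proves the first claim.

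\textit{Step 2, a path above the floor.} Choose $\theta$ with $\pi_\theta\in\mathring\Theta$. The set $X_p=\{z\in H:\min_{s,a}\pi_z(a|s)\ge2p\}$ is convex and has diameter at most $C\log(1/p)$. For small $p$ it contains a neighborhood of $\theta^\star$ and the forward orbit of $\theta$. By Lemma~\ref{lem:unstable}(iii) and \eqref{eq:piy}, it also contains $\phi_{-u}(\theta)$ for $0\le u\le U$, where $U=U_p/C_2$ and $C_2$ is a large constant.

Let $n$ be the first index with $T_t-T_n\le U$, and let $n'=\lceil n/2\rceil$. Then $n=(1+o(1))te^{-U/\eta}$ and $T_n-T_{n'}\to\eta\log2$. Let $\chi_k$ move affinely in $T_k$ from $\chi_{n'}=\theta^\star$ to $\chi_n=\phi_{T_n-T_t}(\theta)$. Put $h_k=g(\chi_k)+(\chi_{k+1}-\chi_k)/\eta_k$ for $n'\le k<n$, and $h_k=0$ otherwise. Then $\chi_k\in X_p$ and $\|h_k\|\le C\log(1/p)$.

\textit{Step 3, change of measure.} Run \eqref{eq:sgd} with noise $Z_k+h_k$. Up to time $n'$ nothing changes. Almost surely, as $t\to\infty$, we have $\theta_{n'}\to\theta^\star$, and $\mc E_{n'}$ eventually occurs. By the discrete Gr\"onwall inequality, the new iterates are then uniformly $o(1)$-close to $\chi_k$ for $n'\le k\le n$. By \eqref{eq:shadow}, for any fixed $T'$ they are uniformly $o(1)$-close to $\phi_{T_k-T_t}(\theta)$ for $T_n\le T_k\le T_t+T'$. If $T'$ is large, \eqref{eq:energy} keeps all later iterates in $X_p$, because $\pi^\star$ is the unique minimizer of $F$ on the compact set $\Pi$.

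Under the shifted noise, the event $\{\pi_t\in\Theta\}\cap\mc G_p$ therefore has probability at least $\mb P(\mc G_p)-o(1)\ge1/2$. The likelihood ratio of the shift has second moment $\exp(\sum_k\|h_k\|^2/\sigma^2)$. By Cauchy--Schwarz,
\[
\mb P(\pi_t\in\Theta,\ \mc G_p)\ge\tfrac14\exp\big(-Cn\log^2(1/p)\big).
\]
Inserting $n=(1+o(1))te^{-U/\eta}$ gives the second claim for small $p$.
\end{proof}

\section{Ramifications.}\label{sec:ram}

The rate function \eqref{eq:rate} can be bounded without knowing the flow. If $E_B\ne\{0\}$, the points whose backward orbit stays in $N_B$ form a closed set that meets each translate of $E_B$ at most once. This set is null by Fubini's theorem, and $W_B$ is the union of its images under $\phi_1,\phi_2,\dots$, so $W_B$ is null too. Hence the sets $\mc K_B$ with $|B_s|=1$ for all $s$ already cover $\Pi$, and
\[
\frac{A-1}{2Av}\le I(\pi)\le S\,\frac{A-1}{2Av}\qquad\text{for all }\pi\ne\pi^\star .
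\]
With a single state, every suboptimal policy thus has the same rate.

The \textit{contraction principle} \citep[Thm.~4.2.1]{dz} transfers Theorem~\ref{thm:main} to $h(\pi_t)$ for any continuous $h:\Pi\to\mb R^j$, with rate function $\omega\mapsto\inf\{I(\pi):h(\pi)=\omega\}$. For the suboptimality gap, the result no longer involves the flow. For $\delta\ge0$, let $\nu(\delta)$ be the smallest number of states in which one can prescribe a single action so that every policy obeying the prescription has gap at least $\delta$. Set $\nu(\delta)=\infty$ if this is impossible, and put
\[
\kappa(\delta)=\frac{A-1}A\,\nu(\delta).
\]

\begin{corollary}[Suboptimality gap]\label{cor:value}
The gaps $F(\pi_t)-F(\pi^\star)$ satisfy the LDP upper bound on $[0,\infty)$ with speed $(\log\log t)^2$ and rate function $\kappa(\delta)/(2v)$. In the Gaussian case they satisfy the full LDP.
\end{corollary}
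\begin{proof}
By Lemmas~\ref{lem:unstable} and~\ref{lem:long}, each $W_B$ is nonempty and consists of orbits along which $f$ decreases from $F(\pi^B)$ to $F(\pi^\star)$. So the gap maps $\mc K_B$ onto $[0,\Delta_B]$, and the contracted rate is $\min\{\kappa_B:\Delta_B\ge\delta\}/(2v)$. Shrinking a set $B_s\ne\mc A$ to a singleton does not decrease $\Delta_B$. It does not increase $\kappa_B$ either, since $k(A-k)\ge A-1$ for $1\le k<A$. Hence $\min\{\kappa_B:\Delta_B\ge\delta\}=\kappa(\delta)$.
\end{proof}

From now on, fix $\delta\in(0,\max_B\Delta_B)$ different from all $\Delta_B$, and write $p_t(\delta)=\mb P(F(\pi_t)-F(\pi^\star)\ge\delta)$. In the Gaussian case,
\[
p_t(\delta)=\exp\Big(-\Big(\frac{(A-1)\,\nu(\delta)}{2Av}+o(1)\Big)(\log\log t)^2\Big).
\]
In particular, the expected gap then decays more slowly than every power of $t$. Let $t(\epsilon)$ be the first iteration from which, with probability at least $1-\epsilon$, the gap stays below $\delta$ forever. Theorem~\ref{thm:main} gives
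\[
t(\epsilon)\le\exp\exp\Big((1+o(1))\sqrt{2v\log(1/\epsilon)/\kappa(\delta)}\Big)\qquad(\epsilon\to0),
\]
with equality in the Gaussian case. \citet{jkl} propose to remove their high-probability qualification by using the multiphase scheme of \citet{ding}. Our assumptions allow any initial phase and any batch sizes that are fixed in advance. For Gaussian noise, these choices change $v$ but not the speed.

Theorem~\ref{thm:reduce} also gives exact exponents for other noise laws. The second part of the next result shows that slow decay is not caused by unbounded noise alone.

\begin{proposition}[Going beyond isotropic Gaussian noise]\label{prop:other}
Let the $Z_t$ be independent and identically distributed in $H$.
\begin{enumerate}[label=(\roman*)]
\item If $Z_t\sim\mc N(0,\Sigma)$ with $\Sigma$ positive definite on $H$, then
\[
\lim_{t\to\infty}\frac{\log p_t(\delta)}{(\log\log t)^2}=-\frac1{2\sum_k\eta_k^2}\ \min_{B:\,\Delta_B>\delta}\ \min_{x\in H:\,D_B(x)\ge1}\langle x,\Sigma^{-1}x\rangle .
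\]
\item If $Z_t$ is uniform on the centered ball of radius $b>2\sqrt{\kappa(\delta)}\sup\|g\|$, then
\[
p_t(\delta)=\exp\big(-(\log t)^{\zeta+o(1)}\big),\qquad\zeta=\frac{\sqrt{\kappa(\delta)}}{\eta b}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Both laws satisfy Assumption~\ref{ass:noise}. Let $t$ be large. If the gap is at least $\delta$, then the face in Theorem~\ref{thm:reduce}(a) has $\Delta_B>\delta$, because $f\le F(\pi^B)$ on $W_B$. Conversely, if $\Delta_B>\delta$ and $D_B(\theta_t)\ge\ell$, then $\pi_t$ is $o(1)$-close to $\Pi_B$ by \eqref{eq:piy}, so the gap exceeds $\delta$.

(i) By Theorem~\ref{thm:reduce}, up to the error \eqref{eq:negl}, $p_t(\delta)$ lies between the two probabilities $\mb P(\max_{\Delta_B>\delta}D_B(M_1)\ge\ell\pm C\sqrt\ell)$. Here $M_1\sim\mc N(0,\Sigma\sum_k\eta_k^2)$, and each $D_B$ is continuous and positively homogeneous. Laplace's method for the Gaussian density gives the claim.

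(ii) By \eqref{eq:grad}, $\langle\theta,g(\theta)\rangle=\langle\log\pi_\theta,g(\theta)\rangle$ is bounded. Hence $\|\theta_{k+1}\|\le(\|\theta_k\|^2+C\eta_k)^{1/2}+b\eta_k$. For any $L\ge1$, the quantity $\max\{\|\theta_k\|,L\}$ thus grows by at most $(b+C/L)\eta_k$ per step. So $\|\theta_n\|\le(b+o(1))T_n$ on every path. Let $0<\zeta'<\zeta$ and $n=\lceil(\log t)^{\zeta'}\rceil$, and take $\beta$ small enough that $n\le m$. Then $\|\theta_n\|\le(b\eta\zeta'+o(1))\ell$. On $\mc E_n$, a gap of at least $\delta$ would require $\|\theta_n\|\ge(b\eta\zeta-o(1))\ell$, by Theorem~\ref{thm:reduce}(a) and \eqref{eq:cs}. Therefore $p_t(\delta)\le\mb P(\mc E_n^c)\le C\exp(-n^{1-2\beta}/C)$. Letting $\beta\downarrow0$ and $\zeta'\uparrow\zeta$ gives the upper bound.

For the lower bound, define $n$ and $\beta$ in the same way with $\zeta'>\zeta$. Choose $B$ with $\Delta_B>\delta$ and $\kappa_B=\kappa(\delta)$, and fix a small $\varepsilon>0$. With probability at least $e^{-Cn}$, where $C$ depends on $\varepsilon$, we have $\|Z_k-b\xi_B/\sqrt{\kappa_B}\|\le\varepsilon$ for all $k<n$. On this event, step $k$ increases each lag by at least
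\[
\eta_k\big(b/\sqrt{\kappa_B}-2\varepsilon-y_{sa}(g(\theta_k))\big).
\]
The condition on $b$ makes the bracket at least a positive constant, so $D_B(\theta_k)\ge T_k/C-C$. By (N3) and \eqref{eq:ydot}, $y_{sa}(g(\theta_k))$ then tends to zero uniformly as $k$ grows. Thus $D_B(\theta_n)\ge(\zeta'/\zeta-2\varepsilon\eta\zeta'-o(1))\ell$, which exceeds $\ell+C\sqrt\ell$ for small $\varepsilon$ and large $t$. Theorem~\ref{thm:reduce}(b) and \eqref{eq:quiet} give $p_t(\delta)\ge\frac12e^{-Cn}$. Let $\zeta'\downarrow\zeta$.
\end{proof}

Our lower bounds concern noise that does not vanish near the boundary of $\Pi$. The noise of on-policy estimators can degenerate there. Whenever such an estimator satisfies Assumption~\ref{ass:noise}, the upper bounds of Section~\ref{sec:ld} apply, but its exact speed is not determined here. Likewise, Theorem~\ref{thm:floor} identifies the order of the logarithm of the conditional rate as $p\to0$, and not its value for a fixed floor.

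\end{document}
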